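# Prefix Experts Meet Kakeya Sets: The Price of Adding a Task without Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Le et al. showed that prefix tuning adds experts to a mixture of experts inside each attention head, and they proposed the non-linear residual gate NoRGa for these experts. Their continual learner still needs a separate classifier to decide which task's experts to attach. We ask whether the gate can do this job itself. Can the experts of a new task stay attached permanently, reproduce that task's prompted output, and leave old tasks undisturbed?

We answer this question for one attention head. With the linear gate, forgetting is bounded below by a constant, however many prompts are used and however well the tasks are separated. With NoRGa, whenever the old and new queries have disjoint supports, $L$ prompts reach any fixed accuracy on the new task with forgetting $O(1/\log L)$. The construction arranges the experts like a Kakeya set. The rate is optimal: if the old tasks enclose part of the new one, no activation function does better. In that case, reducing forgetting to $\epsilon$ takes $\exp(\Theta(1/\epsilon))$ prompts.

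## 1 Introduction

A continual learner must acquire new tasks without damaging its predictions on earlier ones. Prompt-based methods freeze a pre-trained transformer and train a short prefix for each task [1, 2]. Le et al. [3] explained this procedure through mixtures of experts (MoE). Each row of an attention head is an MoE, and a prefix adds new experts to it. They then replaced the linear score $s$ of these experts by the NoRGa score $s+\alpha\sigma(\tau s)$, on the grounds of sample efficiency.

This viewpoint suggests a question. The gate of an MoE exists to send each input to the right experts. Yet the method of [3] keeps the experts of different tasks apart and selects among them by an external task-identity inference (TII) module. Errors in that module are costly: supplying the true task raises the accuracy of NoRGa by 3.39 points on CIFAR-100 and 5.50 points on ImageNet-R [4]. *Could the gate make TII unnecessary, and how many prompts would that take?*

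The difficulty is geometric. A prefix expert sees the query through one inner product. If it is active at a new query, it is equally active on a whole hyperplane, which may pass through the old tasks. We therefore need hyperplanes that spread evenly over the new task and pile up on a small part of the old ones. Besicovitch's solution of the Kakeya needle problem rests on the same phenomenon.

**Contributions.** (1) We prove that a linear-gated prefix of any length that fits the new task must forget by a constant amount. (2) We prove that NoRGa removes this obstruction and achieves forgetting $O(1/\log L)$ for tasks with disjoint query supports. (3) For enclosed tasks we prove a matching lower bound that holds for every score function. For isotropic tasks this bound does not involve the dimension. All results concern which prefixes exist, and we report no experiments.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $B(x,r)$ for an open ball. The distance from a real number $x$ to $\mathbb Z$ is $\|x\|_{\mathbb T}$. A *ridge function* has the form $h(\theta^\top q)$ with $\|\theta\|=1$. A *slab* is a set $\{q:\theta^\top q\in I\}$ with $I$ a bounded open interval. The variance of a vector is the trace of its covariance. Constants $c,C>0$ may change from line to line.

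## 2 Background and Related Works

We recall the model of [3] and then describe the closest earlier results.

**Prefix experts.** Fix one row of one head. An input sequence $X$ produces a query $q=q(X)\in\mathbb R^d$, where $d\ge2$. Queries are bounded, and we rescale them to lie in $\mathbb B$. Let $Z(X)$ be the total unnormalized softmax weight of the experts already present, and let $g_0(X)$ be their output. These experts may include earlier prefixes.

**Definition 2.1 (Prefix MoE).** A prefix $G$ of length $L$ consists of a score function $\phi:\mathbb R\to\mathbb R$, keys $k_l\in\mathbb R^d$, biases $c_l\in\mathbb R$ and value vectors $v_l$. Its output is
$$
g_G(X)=\frac{Z(X)g_0(X)+\sum_{l=1}^L e_l(q)v_l}{Z(X)+D_G(q)},\qquad e_l(q)=e^{\phi(k_l^\top q)+c_l},\qquad D_G=\sum_{l=1}^L e_l .
$$
The linear gate has $\phi(s)=s$. NoRGa has $\phi(s)=s+\alpha\sigma(\tau s)$, with one pair $(\alpha,\tau)\in\mathbb R^2$ shared by all $L$ prompts.

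This is the regression model of [3, Section 4.2], with the constant experts that prefix tuning produces and with unrestricted parameters.

**Theory of prompts and of forgetting.** He et al. [5] wrote a prefixed head as a gated average of the frozen output and a prefix output. Petrov et al. [6] showed that a prefix cannot change the relative attention among input tokens. The MoE analyses [3, 7, 8] study parameter estimation within one task. Li et al. [9] bound forgetting for linear regression experts with a router that assigns whole tasks, and Chen et al. [10] relate forgetting to the mixing of features within a route. To our knowledge, no earlier work determines the least forgetting that a prefix of given length can achieve.

**Kakeya-type sets.** Davies [11] proved that a measurable planar set can be covered by lines without adding area. Falconer [12] proved a dual theorem in all dimensions, and [13] treats curves. These results concern covering and use infinitely many lines or curves. Bakaev and Yehudayoff [14] show that finite plank approximations must pay in overlap. In the plane, Perron trees compress area by a logarithmic factor [15], which is optimal by Córdoba's inequality [16]. Sharp maximal inequalities for arbitrary finite sets of directions are due to Katz [17] in the plane and to Di Plinio and Parissis [18] for hyperplanes.

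Our construction starts from the binary form of the Perron tree, as in [15]. Random tree-indexed Kakeya constructions appear in [19]. What we add is control of the *multiplicity* of the cover on an arbitrary polytope, at a cost in $\log L$ that is polynomial in the number of facets. Our lower bound extends the estimates of [17, 18] to the measures and the sums of ridge functions that arise here.

## 3 Connection between Forgetting and Ridge Functions

Section 3.1 reduces forgetting to a property of $D_G$. Section 3.2 applies this reduction to linear and monotone gates.

### 3.1 Forgetting via the Total Gate Weight

Let $P$ be the law of $X$ on the old tasks and $Q$ its law on the new task. We use the same letters for the laws of $q$. As in [3], the new task has regression function $g_*=g_{G_*}$ for some prefix $G_*$ of length $L_*\ge1$. Its score function may be any locally Lipschitz function. The *new-task error* and the *forgetting* of a prefix $G$ are
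$$
\mathcal R(G)=\mathbb E_Q\|g_G-g_*\|^2,\qquad \mathcal F(G)=\mathbb E_P\|g_G-g_0\|^2 .
$$
Perfect TII attaches $G_*$ only to new inputs and makes both errors zero. We require one prefix to serve all inputs, and we use three assumptions.

- **(A1)** $\Gamma^{-1}\le Z\le\Gamma$, $\|g_0\|\le V$, and $\|v_l^*\|\le V$ for all $l$.
- **(A2)** Under $P$ and $Q$, every orthogonal projection of $q$ onto a line or a plane has density at most $b$.
- **(A3)** $\mathrm{Var}_P(g_0\mid q)\ge\kappa$ and $\mathrm{Var}_Q(g_*\mid q)\ge\kappa$ almost surely, for some $\kappa>0$.

Assumption (A3) says that the head uses its context, so that the query alone does not determine the output. Prefix experts see only the query. They therefore cannot hide on an old task by imitating the old output.

Put $\delta=\frac12\min_{\mathbb B}D_{G_*}$ and $\kappa_0=\kappa\delta^2/(\Gamma+\delta)^2$.

**Lemma 3.1.** *Assume (A1) and (A3). There is $H_+>1$, depending only on $\Gamma$ and $G_*$, such that for every prefix $G$ the function $H=D_G/\delta$ satisfies*
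$$
\mathcal F(G)\ge\kappa_0\,\mathbb E_P\big[\min(1,H)^2\big],\qquad \mathcal R(G)\ge\kappa_0\,Q\big(H\notin(1,H_+]\big).
$$

Thus $H$, a sum of $L$ nonnegative ridge functions, must be of order one on most new queries and small on most old ones.

### 3.2 Linear and Monotone Gates Must Forget

Some of our lower bounds use the following condition.

**Definition 3.2 (Enclosure).** The new task is *enclosed* if there are $q_0\in\mathbb B$ and $r,a>0$ with two properties. First, $\mu:=Q(B(q_0,r))>0$. Second, for every unit vector $\theta$, the density of $\theta^\top q$ under $P$ is at least $a$ on $[\theta^\top q_0-2r,\theta^\top q_0+2r]$.

**Example.** Suppose that $P$ has a density bounded below on a connected open set $O$, and that $Q(\operatorname{conv}O)>0$. Take $q_0\in\operatorname{supp}Q\cap\operatorname{conv}O$. By connectedness, each hyperplane through $q_0$ contains the centre of a ball inside $O$. That ball also serves for nearby directions, so compactness gives enclosure. Two interlocking half-moons are one instance, and a cluster inside a shell is another.

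**Theorem 3.3.** *Assume (A1) and (A3). The following statements hold for prefixes of every length.*

*(i) Suppose that $Q$ has a density bounded below on some ball. There are $\eta_0,c,C>0$ such that $\mathcal R(G)\le\eta_0$ and $\sup_s|\phi(s)-s|\le\Delta$ imply $\mathcal F(G)\ge ce^{-C\Delta}$.*

*(ii) Suppose that the new task is enclosed. If $\phi$ is nondecreasing and $\mathcal R(G)\le\kappa_0\mu/2$, then $\mathcal F(G)\ge\kappa_0a^2r^2$.*

Appendix A proves Lemma 3.1 and Theorem 3.3. Part (i) with $\Delta=0$ covers ordinary prefix tuning, even on linearly separable tasks. A steep linear gate can silence the old tasks, but it cannot at the same time keep a moderate weight on the new one.

For $\sigma=\tanh$, part (i) shows that $|\alpha|$ must grow as forgetting decreases. Part (ii) shows that, on enclosed tasks, vanishing forgetting also requires $\alpha\tau<-1$.

## 4 Non-linear Residual Gates Meet Kakeya Sets

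We show in Section 4.1 that NoRGa succeeds in the remaining parameter range, and in Section 4.2 that its rate cannot be improved.

### 4.1 NoRGa Can Replace Task-Identity Inference

**Theorem 4.1 (Upper bound).** *Assume (A1) and (A2). Let $\sigma$ be $\tanh$ or the sigmoid, and let $\eta,\epsilon\in(0,1)$. In each case below there is a NoRGa prefix $G$ of length $L$ with $\mathcal R(G)\le\eta$ and $\mathcal F(G)\le\epsilon$.*

*(i) Let $f_1,\dots,f_K$ be affine functions with $|f_i|\le1$ on $\mathbb B$. Suppose that $\min_if_i\ge\gamma>0$ holds $Q$-almost surely and $\min_if_i\le0$ holds $P$-almost surely. Then one can take*
$$
\log L\le \frac{CK^2}{\gamma\,\eta\,\epsilon},
$$
*where $C$ depends only on $G_*,\Gamma,V$ and $b$.*

*(ii) Suppose only that the laws of $q$ under $P$ and $Q$ have disjoint supports. Then one can take $\log L\le C_\eta/\epsilon$, where $C_\eta$ does not depend on $\epsilon$.*

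The proof, in Appendix B.2, multiplies each expert of $G_*$ by a random mask made of thin slabs. A non-monotone NoRGa gate can approximate each slab. The mask is supplied by the next lemma, proved in Appendix B.1.

**Lemma 4.2 (Kakeya mask).** *Let $f_1,\dots,f_K$ be affine with $|f_i|\le1$ on $\mathbb B$, and let $y$ be any affine function. Let $\gamma\in(0,1]$, let $m\ge2$ be an integer, and put $M=4^m$. There are $M^K$ random affine functions $Y_\omega$, with $|Y_\omega|\le4$ on $\mathbb B$, such that*
$$
\Xi(q)=\sum_\omega\sum_{n\in\mathbb Z}\mathbf 1\Big\{|y(q)-n-Y_\omega(q)|<\tfrac12M^{-K}\Big\}
$$
*has the following properties at every $q\in\mathbb B$:*

*(a) $\mathbb E\,\Xi(q)=1$;*

*(b) $\mathrm{Var}\,\Xi(q)\le66K/\gamma$ if $\min_if_i(q)\ge\gamma$;*

*(c) $\Pr(\Xi(q)\ne0)\le5/m$ if $\min_if_i(q)\le0$.*

The mask has the same mean on old and new queries. On new queries its variance stays bounded as $m$ grows, so an average of a fixed number of copies is close to one. On old queries its whole mean comes from an event of probability $O(1/m)$. The softmax saturates on that event, which bounds the damage. The random slabs are drawn using only $G_*$ and the $f_i$, with no old samples.

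The proof of part (ii) also allows different target prefixes on different regions. Hence one NoRGa prefix can serve any finite number of tasks with pairwise disjoint query supports, to any accuracy and without TII.

### 4.2 No Activation Function Does Better

**Theorem 4.3 (Lower bound).** *Assume (A1) and (A3). Let $G$ be any prefix of length $L$ with a Borel score function, which may even differ from prompt to prompt.*

*(i) Assume (A2) and enclosure. If $\mathcal R(G)\le\kappa_0\mu/2$, then*
$$
\mathcal F(G)\ge\frac{\kappa_0\,\mu^2(a/b)^2}{1100\,\log_2(2L)} .
$$

*(ii) Let $d\ge4$. Suppose that the law of $q$ under $P$ is rotation invariant with no atom at $0$, and that its law under $Q$ is the dilation of that law by $\rho\in(0,1)$. If $\mathcal R(G)\le\kappa_0/2$, then*
$$
\mathcal F(G)\ge\frac{\kappa_0\,\rho^2(1-\rho^2)}{1100\,\log_2(2L)} .
$$

Appendix B.3 gives the proof. No bound on the keys, biases or values of $G$ is needed. Part (ii) shows that high dimension alone does not remove the obstruction. Theorems 4.1(ii) and 4.3(i) together give the exact rate.

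**Corollary 4.4 (Optimal forgetting).** *Assume (A1)–(A3), disjoint query supports and enclosure. Fix $\eta\in(0,1)$ with $\eta\le\kappa_0\mu/2$. As $L\to\infty$,*
$$
\inf\big\{\mathcal F(G):\ G\text{ has length at most }L,\ \mathcal R(G)\le\eta\big\}=\Theta\Big(\frac1{\log L}\Big).
$$
*This holds whether the infimum runs over NoRGa prefixes with $\tanh$, over those with the sigmoid, or over prefixes with arbitrary Borel score functions.*

Some geometric hypothesis is necessary. Suppose that a hyperplane separates the tasks and that all keys of $G_*$ are normal to it. Then a fixed number of parallel slabs reaches accuracy $\eta$, and Lemma B.1 gives a length polynomial in $1/\epsilon$.

## 5 Conclusion

The non-linearity in NoRGa has a benefit unrelated to sample efficiency. It allows new experts to remain attached with vanishing forgetting, which the linear gate cannot do. On enclosed tasks, however, every score function of a single inner product needs exponentially many prompts. This gives a quantitative reason to keep a separate TII module, with which $L_*$ prompts suffice.

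The results have three limits. First, like the theory in [3], they treat one row of one head. Second, the upper bound uses very large parameters and the score biases of the regression model in [3], which the implemented gate omits. We do not claim that training finds such a prefix. The lower bounds hold with or without biases. Third, the rate is sharp in $\epsilon$ for fixed $\eta$, and the optimal dependence on $\eta$ remains open.

---

# Supplement

Appendix A proves the results of Section 3, and Appendix B proves those of Section 4. The proofs do not depend on any cited theorem.

## A Forgetting under Linear and Monotone Gates

**Proof of Lemma 3.1.** Write $N_G=\sum_le_lv_l$. For any two prefixes, Definition 2.1 gives
$$
g_G-g_{G'}=\frac{N_G-N_{G'}-(D_G-D_{G'})\,g_{G'}}{Z+D_G}. \tag{1}
$$
This identity holds for arbitrary nonnegative weights $e_l(q)$. Given $q$, the only random term in the numerator is $g_{G'}$. Since $Z\le\Gamma$,
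$$
\mathbb E\big[\|g_G-g_{G'}\|^2\mid q\big]\ge\Big(\frac{D_G-D_{G'}}{\Gamma+D_G}\Big)^2\mathrm{Var}(g_{G'}\mid q).
$$

Under $P$, let $G'$ be the empty prefix. The first claim follows from
$$
\frac{D_G}{\Gamma+D_G}\ge\frac{\delta}{\Gamma+\delta}\min(1,H).
$$

Under $Q$, let $G'=G_*$. The ratio $|D_G-D_{G_*}|/(\Gamma+D_G)$ is at least $\delta/(\Gamma+\delta)$ when $H\le1$, because $D_{G_*}\ge2\delta$. The ratio tends to one as $H\to\infty$, uniformly on $\mathbb B$. So the same bound holds when $H$ exceeds a suitable $H_+$. ∎

**Proof of Theorem 3.3.** (i) The function $\ell(q)=\log\big(\delta^{-1}\sum_le^{k_l^\top q+c_l}\big)$ is convex, and $|\ell-\log H|\le\Delta$.

Let $Q$ have a density bounded below on $B(q_1,4t)$, and put $\mathcal A=\{1<H\le H_+\}$. By Lemma 3.1 we can choose $\eta_0$, independently of $G$, so that $B(q_1,4t)\setminus\mathcal A$ has less than half the volume of $B(0,t)$. For each $x\in B(q_1,3t)$ there is then some $z\in B(0,t)$ with $x\pm z\in\mathcal A$. Convexity gives
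$$
\ell\le\log H_++\Delta\quad\text{on }B(q_1,3t).
$$

There is also a point $x_0\in\mathcal A\cap B(q_1,t)$, and $\ell(x_0)\ge-\Delta$. For any $q\in\mathbb B$, the point $x=x_0+t(x_0-q)$ lies in $B(q_1,3t)$, and $x_0=(x+tq)/(1+t)$. Therefore
$$
t\,\ell(q)\ge(1+t)\ell(x_0)-\ell(x)\ge-(2+t)\Delta-\log H_+ .
$$
Hence $H\ge ce^{-C\Delta}$ on all of $\mathbb B$, and Lemma 3.1 gives the claim.

(ii) By Lemma 3.1, some $x\in B(q_0,r)$ has $H(x)>1$. Monotonicity gives
$$
\min(1,H(q))\ge\sum_l\frac{e_l(x)}{D_G(x)}\mathbf 1\{k_l^\top(q-x)\ge0\}.
$$
By enclosure, each event on the right has $P$-probability at least $ar$. So $\mathbb E_P\min(1,H)\ge ar$. Jensen's inequality and Lemma 3.1 finish the proof. ∎

## B Proofs of the Main Results

### B.1 Proof of Lemma 4.2

**Step 1 - One Perron tree.** Put $t_j=\max(1-j/m,0)$. For $\nu\in\{0,1\}^{2m}$ and $z\in[-1,1]$, define
$$
A_\nu(z)=\sum_{j=1}^{2m}\nu_j2^{-j}(z+t_j).
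$$
These are $M$ affine functions of $z$, each of absolute value less than $2$. They have two properties.

*Separation.* Let $z\ge\gamma$. The numbers $z+t_j$ are nonincreasing in $j$ and at least $\gamma$. If $\nu$ and $\nu'$ first differ at $j$, then
$$
|A_\nu(z)-A_{\nu'}(z)|\ge(z+t_j)\Big(2^{-j}-\sum_{j<j'\le2m}2^{-j'}\Big)\ge\frac\gamma M .
$$
So the points $A_\nu(z)$ lie in $[0,2)$ and are $\gamma/M$-separated.

*Compression.* Let $z\le0$. Some $j\in\{1,\dots,m\}$ has $|z+t_j|\le1/m$. Then
$$
\sum_{j'\ge j}2^{-j'}|z+t_{j'}|\le\frac{2^{-j}}m\sum_{s\ge0}2^{-s}(1+s)=\frac{4\cdot2^{-j}}m .
$$
Grouping by the first $j-1$ digits places the points $A_\nu(z)$ in $2^{j-1}$ intervals of this length. Their $5/M$-neighbourhood therefore has measure at most
$$
\frac2m+2^{m-1}\frac{10}{M}=\frac2m+5\cdot2^{-m}\le\frac5m. \tag{2}
$$

**Step 2 - One tree per facet.** Let $\omega=(\omega_1,\dots,\omega_K)$ with each $\omega_i\in\{0,1\}^{2m}$. To every initial segment $\omega_{<i}=(\omega_1,\dots,\omega_{i-1})$, including the empty one, attach an independent uniform variable $u_{\omega_{<i}}\in[0,1]$. Define
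$$
Y_\omega(q)=\sum_{i=1}^KM^{1-i}\big(A_{\omega_i}(f_i(q))+u_{\omega_{<i}}\big).
$$
Since $M\ge16$, we have $|Y_\omega|\le4$ on $\mathbb B$. The sum $T_{\omega,i}$ of the terms after the $i$-th satisfies $|T_{\omega,i}|\le4M^{-i}$. It is nonnegative when $\min_if_i(q)\ge\gamma$.

Fix $q$, and let $I_\omega$ be the indicator of $\|y-Y_\omega\|_{\mathbb T}<M^{-K}/2$, so that $\Xi=\sum_\omega I_\omega$. The common shift $u_\varnothing$ is uniform modulo one. Hence $\mathbb EI_\omega=M^{-K}$, which proves (a).

**Step 3 - Variance on the polytope.** Suppose that $\min_if_i(q)\ge\gamma$. The difference $Y_\omega-Y_{\omega'}$ does not involve $u_\varnothing$, so
$$
\mathbb E[I_\omega I_{\omega'}]\le M^{-K}\Pr\big(\|Y_\omega-Y_{\omega'}\|_{\mathbb T}<M^{-K}\big). \tag{3}
$$

Let $\omega$ and $\omega'$ first differ at index $i$. We have $|T_{\omega,i}-T_{\omega',i}|\le4M^{-i}$. The event in (3) is therefore impossible unless
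$$
\big\|A_{\omega_i}(f_i(q))-A_{\omega_i'}(f_i(q))\big\|_{\mathbb T}<5/M .
$$
For fixed $\omega_i$, this confines $A_{\omega'_i}(f_i(q))\in[0,2)$ to at most three intervals of length $10/M$. By separation, at most $3(10/\gamma+1)\le33/\gamma$ values of $\omega_i'$ qualify.

For such a pair, the probability in (3) is at most $2M^{i-K}$. This is trivial when $i=K$. When $i<K$, the variable $u_{(\omega_1,\dots,\omega_i)}$ enters the difference with coefficient $M^{-i}$. Given the other variables, the difference then has density at most $M^i$ modulo one.

The ordered pairs that first differ at $i$ thus contribute at most
$$
\Big(M^K\cdot\frac{33}\gamma\cdot M^{K-i}\Big)\cdot M^{-K}\cdot2M^{i-K}=\frac{66}\gamma
$$
to $\mathbb E\,\Xi^2$. The diagonal contributes $1$. Summing over $i$ proves (b).

**Step 4 - Compression off the polytope.** Suppose that $f_i(q)\le0$, and condition on all variables except $u_\varnothing$. Let $\mathcal N$ be the $M^{-K}/2$-neighbourhood of the points $Y_\omega(q)-u_\varnothing$.

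Fix one of the $M^{i-1}$ segments $\omega_{<i}$. The corresponding part of $\mathcal N$ lies in a translate of $M^{1-i}$ times the $5/M$-neighbourhood of $\{A_\nu(f_i(q))\}_\nu$. By (2), $\mathcal N$ has measure at most $5/m$. Finally, $\Xi(q)\neq0$ requires $u_\varnothing\in y(q)-\mathcal N+\mathbb Z$. This proves (c). ∎

### B.2 Proof of Theorem 4.1

A *slab prefix* is defined as in Definition 2.1, except that each weight $e_l$ is a positive multiple of the indicator of a slab. We first show that NoRGa simulates slab prefixes at polynomial cost.

**Lemma B.1.** *Assume (A1) and (A2), and let $\sigma$ be $\tanh$ or the sigmoid. Let $\tilde g$ be the output of a slab prefix with $L_0\ge1$ experts, weights at most $W$, and values of norm at most $V$. For every $\xi\in(0,1/4]$ there is a NoRGa prefix $G$ of length at most $L_0\xi^{-5}$ such that $\mathbb E\|g_G-\tilde g\|^2\le CL_0\xi$ under both $P$ and $Q$. The constant depends only on $\Gamma,V,W$ and $b$.*

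*Proof.* Put $\beta=\xi^{-2}$. Let $\mathcal P$ consist of the numbers $\pm e^{-i\xi^4}$, $i=0,1,\dots$, that have absolute value at least $\xi$. Then $|\mathcal P|\le2+2\xi^{-4}\log(1/\xi)\le\xi^{-5}$. For $p\in\mathcal P$ and an interval $I$, define
$$
B_p(s)=e^{-\beta(s/p-1)}\mathbf 1\{s/p>1\},\qquad \Phi_I=\xi^2\sum_{p\in\mathcal P\cap I}B_p .
$$
We claim that
$$
|\Phi_I(s)-\mathbf 1_I(s)|\le\xi\quad\text{if }2\xi<|s|\le1\text{ and }\operatorname{dist}(s,\partial I)>\xi. \tag{4}
$$

Only points $p=se^{-x}$ with $x>0$ contribute. These $x$ lie in a progression of step $\xi^4$ that starts in $(0,\xi^4]$. Each contributes $\xi^4\chi(x)$, where $\chi(x)=\beta e^{-\beta(e^x-1)}$. The function $\chi$ is decreasing, $\xi^4\chi(0)=\xi^2$, and
$$
\int_0^\infty\chi=\int_0^\infty\frac{e^{-v}\,dv}{1+v/\beta}\in[1-\xi^2,1],\qquad\int_\xi^\infty\chi\le e^{-1/\xi}\le\xi^2 .
$$
Every term of the progression with $x\le\xi$ gives a point of $\mathcal P$ within $\xi$ of $s$. That point lies in $I$ exactly when $s$ does. By monotonicity, these terms sum to within $\xi^2$ of $\int_0^\xi\chi$. The remaining terms sum to at most $\xi^2+\int_\xi^\infty\chi$. The error in (4) is therefore at most $3\xi^2\le\xi$.

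Replace each slab indicator $\mathbf 1_I(\theta^\top q)$ by $\Phi_I(\theta^\top q)$. By (A2), inequality (4) applies to all slabs outside an event of probability at most $8bL_0\xi$. Off that event, (1) shows that the output changes by at most $2V\Gamma WL_0\xi$. It never changes by more than $2V$. So the mean squared change is at most $CL_0\xi$.

It remains to produce the functions $B_p$. For $\tanh$, take $\alpha=-e^{2\tau\beta}$, so that
$$
\phi(s)+\alpha=s-\frac{2e^{2\tau\beta}}{1+e^{-2\tau s}} .
$$
For the sigmoid, take $\alpha=-e^{\tau\beta}$, so that $\phi(s)=s-e^{\tau\beta}/(1+e^{-\tau s})$. As $\tau\to\infty$, the exponential of either expression tends to $e^s\mathbf 1\{s<-\beta\}$ for all $s\ne-\beta$.

With key $-\beta\theta/p$, this limit equals $e^{-\beta}B_p(\theta^\top q)$. The bias absorbs all constant factors. The same pair $(\alpha,\tau)$ serves all experts, and convergence holds off finitely many hyperplanes. By (A2) and dominated convergence, a sufficiently large $\tau$ gives the lemma. ∎

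**Step 1 - Masking the target prefix.** Write the weights of $G_*$ as $e_l^*(q)=h_l(\theta_l^\top q)$ with unit vectors $\theta_l$. Choose $\Lambda\ge1$ so that every $\log h_l$ is $\Lambda$-Lipschitz on $[-2,2]$. Fix integers $J\ge1$ and $m\ge2$, and put $w=1/(5\Lambda J)$.

For each $l\le L_*$, take $J$ independent masks from Lemma 4.2 with $y=\theta_l^\top q/w$. Let $\bar\Xi_l$ be their average. In each mask, give the set indexed by $(\omega,n)$ the weight $h_l(wn)/J$ and the value $v_l^*$. Discard the sets that miss $\mathbb B$. The remaining sets are slabs, because $\|\nabla y\|\ge5>\|\nabla Y_\omega\|$. Let $\tilde g$ be the output of this random slab prefix.

If the slab $(\omega,n)$ contains $q\in\mathbb B$, then $|\theta_l^\top q-wn|\le5w=1/(\Lambda J)$. In particular $|wn|\le2$. So the weights are bounded by a constant, and the number of slabs satisfies
$$
L_0\le CJ^24^{mK}. \tag{5}
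$$
The same estimate shows that the slabs of group $l$ have total weight $\lambda_l(q)e_l^*(q)$, where
$$
e^{-1/J}\,\bar\Xi_l\le\lambda_l\le e^{1/J}\,\bar\Xi_l .
$$

**Step 2 - Errors at a fixed input.** By (1),
$$
\tilde g-g_*=\frac{\sum_l(\lambda_l-1)e_l^*\,(v_l^*-g_*)}{Z+\sum_l\lambda_le_l^*}.
$$
It follows that $\|\tilde g-g_*\|\le4V\max_l|\lambda_l-1|$. Indeed, if the maximum is at most $1/2$, the denominator is at least $D_{G_*}/2$. Otherwise we use $\|\tilde g-g_*\|\le2V$.

Since $|\lambda_l-\bar\Xi_l|\le2\bar\Xi_l/J$, Lemma 4.2 gives the following bounds over the random masks:
$$
\mathbb E\|\tilde g-g_*\|^2\le\frac{CK}{\gamma J}\quad\text{if }\min_if_i(q)\ge\gamma, \tag{6}
$$
$$
\Pr(\text{some slab contains }q)\le\frac{5L_*J}m\quad\text{if }\min_if_i(q)\le0. \tag{7}
$$
When no slab contains $q$, we have $\tilde g=g_0$. In all cases $\|\tilde g-g_0\|\le2V$.

**Step 3 - Part (i).** Take $J=\lceil CK/(\gamma\eta)\rceil$ and $m=\lceil CJ/\epsilon\rceil$ with $C$ large. By (6), (7) and Fubini's theorem, the slab prefix has $\mathbb E\mathcal R\le\eta/8$ and $\mathbb E\mathcal F\le\epsilon/8$. Some realization therefore satisfies $\mathcal R/\eta+\mathcal F/\epsilon\le1/4$.

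Apply Lemma B.1 to it with $\xi=c\eta\epsilon/L_0$, where $c$ makes the simulation error at most $\eta\epsilon/4$. The triangle inequality gives $\mathcal R(G)\le\eta$ and $\mathcal F(G)\le\epsilon$. By (5),
$$
\log L\le6\log L_0+5\log\frac1{c\eta\epsilon}\le\frac{CK^2}{\gamma\eta\epsilon}.
$$

**Step 4 - Part (ii).** The supports are compact, so they are a positive distance apart. Take a grid of closed cubes whose diameter is less than that distance. Keep the $S$ cubes that meet the support of $Q$. Each has the form $\{\min_{i\le2d}f_i\ge0\}$, with affine $f_i$ scaled so that $|f_i|\le1$ on $\mathbb B$.

The faces of the cubes are $Q$-null by (A2). So for some $\gamma>0$, depending on $\eta$ but not on $\epsilon$, the cores $\{\min_if_i\ge\gamma\}$ miss at most $\eta/(64V^2)$ of the mass of $Q$.

Carry out Step 1 for each cube and concatenate the slab prefixes. Bound (7) applies at an old query for every cube. At a query in one core, it applies for every other cube. Hence
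$$
\mathbb E\mathcal R\le\frac\eta{16}+C\Big(\frac d{\gamma J}+\frac{SJ}m\Big),\qquad\mathbb E\mathcal F\le\frac{CSJ}m .
$$
Take $J=\lceil Cd/(\gamma\eta)\rceil$ and $m=\lceil CSJ/(\eta\epsilon)\rceil$ with $C$ large, and conclude as in Step 3. The numbers $S$ and $J$ do not depend on $\epsilon$, so $\log L\le C_\eta/\epsilon$. ∎

### B.3 Proof of Theorem 4.3

The theorem follows from an inequality for ridge functions. Steps 2 and 3 of its proof form a $TT^*$ argument in the tradition of [16–18]. We give them in full because we need singular measures and explicit constants.

**Lemma B.2.** *Let $P$ be a probability measure on $\mathbb B$ whose projections onto lines and planes have densities at most $b$. Let $Q'$ be a finite measure on $\mathbb B$. Suppose that each projection of $Q'$ onto a line has density at most $b$, and that this density vanishes almost everywhere on the set where the corresponding density of $P$ is less than $a$. Then every sum $H=\sum_{l=1}^Lh_l(\theta_l^\top q)$ with nonnegative Borel functions $h_l$ satisfies*
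$$
Q'(H>1)\le272\,\frac{b^2}{a^2}\log_2(2L)\,P(H>1)+\frac{2b}a\,\mathbb E_P\min(1,H). \tag{8}
$$

*Proof.* After merging terms, we may assume that no two directions $\theta_l$ are parallel. Let $U=\{H>1\}$. Let $p_l$ be the density of $\theta_l^\top q$ under $P$, and put $u_l(s)=P(U\mid\theta_l^\top q=s)$. Define
$$
E=\{q:\ u_l(\theta_l^\top q)>1/2\text{ for some }l\}.
$$

**Step 1 - Outside $E$.** The density of $\theta_l^\top q$ under $Q'$ is at most $(b/a)p_l$. Markov's inequality gives
$$
Q'(U\setminus E)\le\frac ba\sum_l\int_{\{u_l\le1/2\}}h_lp_l\le\frac{2b}a\sum_l\int h_l(1-u_l)p_l=\frac{2b}a\,\mathbb E_P\big[H\mathbf 1\{H\le1\}\big].
$$
This is at most the second term of (8). It remains to bound $Q'(E)$ by the first term.

**Step 2 - Pairwise overlaps.** Partition $E$ into Borel sets $E_l\subset\{u_l(\theta_l^\top q)>1/2\}$. Let $\psi_l\le b$ be the density of $\theta_l^\top q$ under $Q'$ restricted to $E_l$. Put $\Psi(q)=\sum_l\psi_l(\theta_l^\top q)$. Then
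$$
\mathbb E_P[\Psi\mathbf 1_U]=\sum_l\int\psi_lu_lp_l\ge\frac a2\,Q'(E). \tag{9}
$$

We now bound $\mathbb E_P\Psi^2=\sum_{l,j}I_{lj}$, where $I_{lj}=\mathbb E_P[\psi_l(\theta_l^\top q)\psi_j(\theta_j^\top q)]$. The diagonal terms satisfy $I_{ll}\le b^2Q'(E_l)$.

For $j\ne l$, let $\varrho=\varrho_{lj}=\min_\pm\|\theta_l\pm\theta_j\|$. This is a metric on unoriented directions. Reversing $\theta_j$ does not change $I_{lj}$, so we may assume $\|\theta_l-\theta_j\|=\varrho$.

The sine of the angle between the two vectors is at least $\varrho/\sqrt2$. Hence the joint density of $(\theta_l^\top q,\theta_j^\top q)$ under $P$ is at most $\sqrt2\,b/\varrho$. It is supported where the two coordinates differ by at most $\varrho$. Therefore
$$
I_{lj}\le\frac{\sqrt2\,b}\varrho\,(Q'\otimes Q')\big\{(q,q')\in E_l\times E_j:\ |\theta_l^\top q-\theta_j^\top q'|\le\varrho\big\}.
$$
On the set in this display, $|\theta_l^\top(q-q')|\le2\varrho$. The sets $E_j$ are disjoint, so for every $t>0$,
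$$
\sum_{j:\ t<\varrho_{lj}\le2t}I_{lj}\le\frac{\sqrt2\,b}t\cdot8tb\cdot Q'(E_l)=8\sqrt2\,b^2Q'(E_l). \tag{10}
$$

**Step 3 - Counting scales.** Let $n_l(t)=\#\{j:\varrho_{lj}<t\}$, so that $1\le n_l(t)\le L$. We charge each unordered pair to the member with the smaller neighbourhood. That is, $\{l,j\}$ is charged to $l$ if $n_l(\varrho_{lj}/2)\le n_j(\varrho_{lj}/2)$, with ties broken arbitrarily.

Suppose that $\{l,j\}$ is charged to $l$ and that $t<\varrho_{lj}\le2t$. The open balls of radius $\varrho_{lj}/2$ about the two directions are disjoint. Both lie in the open ball of radius $4t$ about $\theta_l$. Hence $n_l(4t)\ge2n_l(t/2)$. Telescoping gives
$$
\sum_{t\in2^{\mathbb Z}}\log_2\frac{n_l(4t)}{n_l(t/2)}\le3\log_2L ,
$$
so the pairs charged to $l$ occupy at most $3\log_2L$ dyadic scales. By (10),
$$
\mathbb E_P\Psi^2\le\big(1+48\sqrt2\log_2L\big)b^2Q'(E)\le68\,b^2\log_2(2L)\,Q'(E).
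$$
The Cauchy–Schwarz inequality in (9) now yields $Q'(E)\le272(b/a)^2\log_2(2L)P(U)$. ∎

**Part (i).** Let $Q'$ be the restriction of $Q$ to $B(q_0,r)$. Enclosure and (A2) give the hypotheses of Lemma B.2. Put $H=D_G/\delta$ and $x=\mathbb E_P[\min(1,H)^2]$.

The proof of Lemma 3.1 applies to arbitrary nonnegative weights, and it gives $Q'(H>1)\ge\mu/2$. Also $P(H>1)\le x$ and $\mathbb E_P\min(1,H)\le\sqrt x$. By (8),
$$
\frac\mu2\le272\,\frac{b^2}{a^2}\log_2(2L)\,x+\frac{2b}a\sqrt x .
$$
One of the two terms is at least $\mu/4$. In either case $x\ge\mu^2(a/b)^2/(1100\log_2(2L))$. Since $\mathcal F(G)\ge\kappa_0x$, part (i) follows.

**Part (ii).** The uniform measure on the unit sphere of $\mathbb R^4$ has planar projections of density $1/\pi$ on the unit disc. Its projections onto lines have density $\frac2\pi\sqrt{1-s^2}$. This measure and its dilation by $\rho$ therefore satisfy the hypotheses of Lemma B.2 with
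$$
a=\frac2\pi\sqrt{1-\rho^2},\qquad b=\frac2{\pi\rho}.
$$

A rotation-invariant law can be sampled by drawing a radius, a uniformly random four-dimensional subspace, and a uniform point on the sphere of that radius in the subspace. After restriction to the subspace and rescaling, $H$ is still a sum of $L$ nonnegative ridge functions. So (8) holds conditionally on the radius and the subspace.

Both sides of (8) are linear in the measures. Averaging gives (8) for $P$ and $Q$, with $a/b=\rho\sqrt{1-\rho^2}$. The argument for part (i), with $\mu=1$, completes the proof. ∎
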